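# A Short Proof of the Regret Bound for the FedFD Incentive Mechanism

Claude

*Autonomous unpublished manuscript*

## I. Mechanism Analysis

We give a short proof of the $O(NK^3\ln(B+NK^2\ln(NK^2)))$ regret bound of Li, Sun and Jiang [1, Theorem 3]. Their analysis leaves several definitions implicit, so we first specify each component as we read it from their proof.

1) *Devices*. A server with budget $B$ selects $K$ of $N$ devices per round, where $1\le K<N$. Each reward of device $i$ is drawn independently of the past from a fixed distribution on $[0,1]$ with unknown mean $r_i$. In round $t$, the device has a score $S_i^t\in(0,1]$ and an effective bid $c_i^t=\mathbb E[b_i^t\mid {b'_i}^t]\in[C_{min},C_{max}]$, where $C_{min}>0$. Scores and bids may be random and may vary with $t$. Put

$$w_i^t=C_{min}S_i^t/c_i^t\in(0,1],\qquad \mu_i^t=w_i^tr_i .$$

As in [1, Eq. (12)–(18)], there is one optimal set $\mathcal W^*$ of $K$ devices, with reward $r^*=\sum_{i\in\mathcal W^*}r_i$. Let $\Delta_{min}>0$ be the gap of [1, Eq. (5)], evaluated at the true means. With $\delta=C_{min}\Delta_{min}$, the gap condition reads

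$$\mu_i^t\ge\mu_j^t+\delta\qquad\text{for all } i\in\mathcal W^*,\ j\notin\mathcal W^* \text{ and all } t. \tag{1}$$

2) *Selection and payment*. Round 1 samples every device once, at prices in $[C_{min},C_{max}]$, and we take $B\ge NC_{max}$ so that it is affordable. At the start of round $t\ge2$, device $i$ has $\beta_i^t$ samples with average $\bar r_i^t$. Its index is

$$I_i^t=w_i^t(\bar r_i^t+e_i^t),\qquad e_i^t=\sqrt{\alpha\ln t/\beta_i^t}.$$

We allow any $\alpha\in[2,K+1]$, because [1] uses $\alpha=2$ in its Eq. (7)–(9) and the constants for $\alpha=K+1$ in its Eq. (11). The winner set $\mathcal W^t$ consists of the $K$ devices of largest index, with ties broken arbitrarily. If $\lambda^t$ is the $(K+1)$-th largest index, winner $i$ receives

$$p_i^t=\min\{c_i^tI_i^t/\lambda^t+\gamma,\ C_{max}\}. \tag{2}$$

This is the critical payment plus the surcharge $\gamma=b_{max}-b_{min}\ge0$, and it is at least $C_{min}$. The cap reflects the use of $C_{max}$ as a bound on payments in [1, Eq. (13), (17)]. Theorem 2 removes it.

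3) *Benchmark*. The optimal strategy is described in [1] as choosing both winners and payments with knowledge of the rewards. It therefore runs the same auction with $\mu_i^t$ in place of $I_i^t$ and needs no sampling round. It always selects $\mathcal W^*$ and pays

$$q_i^t=\min\{c_i^t\mu_i^t/\mu_j^t+\gamma,\ C_{max}\}, \tag{3}$$

where the *runner-up* $j$ maximizes $\mu_j^t$ outside $\mathcal W^*$. If $\mu_j^t=0$, then $q_i^t=C_{max}$.

Read literally, [1, Eq. (18)] charges the benchmark only the sum $P^*$ of its bids. The bound holds for that benchmark if the mechanism is also charged its bids (Theorem 2). It is false if the mechanism alone makes critical payments (Theorem 3).

4) *Regret*. The mechanism and the benchmark each stop before the first round they cannot afford, after $T$ and $T^*$ rounds respectively. Following [1], the regret is $R(B)=R_a+R_f$. The auction regret

$$R_a=\mathbb E\Big[T^*r^*-\sum_{t=1}^{T}\sum_{i\in\mathcal W^t}r_i\Big]$$

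is evaluated with the fairness queues ignored. The fairness regret $R_f$ is the *average over rounds* of the expected reward of the optimal set minus that of the set selected with the queues. Neither [1] nor this note gives a logarithmic bound on the corresponding sum over rounds.

5) *Overall approach*. Without queues, the mechanism is essentially the AUCB auction of Gao *et al.* [2], who also bound its regret. The treatment of $R_a$ in [1] has the same plan as that of Zhou and Tomlin [3]. It uses counters for non-optimal sets, a union bound over $2K$ sample sizes, and an implicit inequality for the stopping time. A Lyapunov drift argument modeled on [4] then treats $R_f$.

We need none of these. We count individual wins that are wrong or overpaid, up to a deterministic horizon, and show that each costs a constant amount of reward. The only outside result used is Hoeffding's inequality. The count also covers overpayments to correctly selected devices, which [1] does not estimate.

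## II. Theoretical Analysis

Throughout, the constants in $O(\cdot)$ depend only on $C_{min}$, $C_{max}$ and $\Delta_{min}$.

**Theorem 1:** The expected regret of FedFD satisfies

$$R(B)=O\big(\alpha N\ln(B+2)+NK\big).$$

In particular, $R(B)=O(NK^3\ln(B+NK^2\ln(NK^2)))$.

*Proof:* Every round costs at least $KC_{min}$, so

$$T+1\le H:=\lfloor B/(KC_{min})\rfloor+1 .$$

For the analysis, let the mechanism continue through round $H$ regardless of the budget. A win of device $i$ in a round $2\le t\le H$ is *wrong* if $i\notin\mathcal W^*$. It is *overpaid* if $i\in\mathcal W^*$ and $p_i^t>q_i^t$. Let $M$ be the total number of wrong and overpaid wins. We omit the superscript $t$ when discussing a single round.

*Lemma 1 (Hoeffding's inequality [5]):* If $\bar x$ is the average of $n$ independent $[0,1]$-valued random variables with mean $r$, then $\mathbb P[|\bar x-r|>u]\le2\exp(-2nu^2)$ for every $u>0$.

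1) *Clean rounds*. Call a round *clean* if $|\bar r_i-r_i|\le\frac78e_i$ for every $i$. For one device and one sample size $n<t$, Lemma 1 bounds the failure probability by $2t^{-49\alpha/32}\le2t^{-3}$. Round $t$ is therefore unclean with probability at most $2Nt^{-2}$. The number $D$ of unclean rounds among $2,\dots,H$ thus satisfies $\mathbb E[D]\le2N$.

Since $\mu_i\le w_i\le1$, in a clean round every device satisfies

$$\mu_i(1+e_i/8)\le I_i\le\mu_i+2e_i. \tag{4}$$

2) *Wrong wins*. This step is the UCB argument of [6], applied to one device at a time as in [7]. If $j\notin\mathcal W^*$ wins a clean round, then some $i\in\mathcal W^*$ loses it. By Eq. (1) and Eq. (4),

$$\mu_j+2e_j\ge I_j\ge I_i\ge\mu_i\ge\mu_j+\delta .$$

Hence $\beta_j\le L:=4\alpha\delta^{-2}\ln H$. Each win increases $\beta_j$, so $j$ wins at most $L$ clean rounds. Consequently, through round $H$,

$$\beta_j\le m:=1+L+D\qquad\text{for every } j\notin\mathcal W^*. \tag{5}$$

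3) *Overpaid wins*. A rarely sampled runner-up keeps an inflated index, which moves prices in the server's favor. Feng, Liaw and Zhou [8] made this observation for single-slot advertising auctions with fixed values and no budget. Here it follows from Eq. (5).

Consider a clean round with runner-up $j$, and put $\varepsilon=\sqrt{\alpha\ln t/m}$. Then $\varepsilon\le e_j$ by Eq. (5), and $\varepsilon\le\delta$ because $m\ge L$. By Eq. (4) and Eq. (1), device $j$ has index at least $\mu_j(1+e_j/8)$, and each member of $\mathcal W^*$ has index at least $\mu_j+\delta\ge\mu_j(1+\delta)$. These are $K+1$ devices, so

$$\lambda\ge\mu_j(1+\varepsilon/8).$$

If $i\in\mathcal W^*$ is overpaid, then Eq. (2) and Eq. (3) force $\mu_j>0$ and $I_i/\lambda>\mu_i/\mu_j$. Since $\mu_i\ge\delta$,

$$\mu_i+2e_i\ge I_i>\mu_i(1+\varepsilon/8)\ge\mu_i+\delta\varepsilon/8 .$$

Thus $e_i>\delta\varepsilon/16$, that is, $\beta_i<256m/\delta^2$. So $i$ is overpaid in at most $256m/\delta^2$ clean rounds.

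The unclean rounds contain $KD$ wins in total. Adding the three counts gives $M\le KD+NL+256Km/\delta^2$, and therefore

$$\mathbb E[M]\le2NK+NL+\frac{256K(1+L+2N)}{\delta^2}=O(\alpha N\ln H+NK). \tag{6}$$

4) *Budget*. Let $P^t=\sum_{i\in\mathcal W^*}q_i^t\ge KC_{min}$ be the benchmark's cost in round $t$. A win that is neither wrong nor overpaid costs at most the matching term of $P^t$. Any other win costs at most $C_{max}$. The benchmark can afford $T^*$ rounds and the mechanism cannot afford $T+1$, so

$$\sum_{t=1}^{T^*}P^t\le B<NC_{max}+\sum_{t=2}^{T+1}P^t+MC_{max}. \tag{7}$$

If $T^*>T$, cancelling the common terms leaves $T^*-T$ terms on the left. Since $r^*\le K$, we get

$$(T^*-T)r^*\le\frac{C_{max}}{C_{min}}(N+M),$$

which also holds trivially if $T^*\le T$.

5) *Total regret*. The mean reward of each round played is at least $r^*$ minus the number of wrong wins in that round. Hence

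$$R_a\le\mathbb E\big[(T^*-T)r^*+M\big]\le\frac{C_{max}}{C_{min}}\big(N+\mathbb E[M]\big)+\mathbb E[M]. \tag{8}$$

The term $R_f$ is an average of differences of numbers in $[0,K]$, so $R_f\le K$ whatever the queues do. As $\ln H=O(\ln(B+2))$, Eq. (6) and Eq. (8) prove the first bound.

Finally, $NK^2\ge2$ gives $\ln(B+2)\le3\ln(B+NK^2\ln(NK^2))$. Together with $\alpha\le K+1$, this proves the second bound, even with $K$ in place of $K^3$. ■

The proof of the regret bound is now complete. The next two results concern only the modeling choices of Section I.

**Theorem 2:** The bounds of Theorem 1 remain valid in each of the following cases.

- (a) The mechanism and the benchmark are both charged the winners' bids.
- (b) The caps in Eq. (2) and Eq. (3) are removed, and $C_{max}$ bounds only the bids, the prices of round 1 and the benchmark's payments.

*Proof:* In case (a) no win is overpaid, so the proof above applies with the estimate of overpaid wins omitted.

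In case (b) the proof of Eq. (6) is unchanged, and we only have to control large payments. Put $A=C_{max}/\delta$. From $q_i\le C_{max}$ and $\delta\le\mu_i\le1$ for $i\in\mathcal W^*$, we get $\gamma\le A$ and $\mu_j\ge C_{min}/A$ for the runner-up $j$. Each $k\in\mathcal W^*\cup\{j\}$ then has $w_k\ge\mu_k\ge C_{min}/A$. So $\lambda\ge C_{min}/A$ in clean rounds, and $\lambda\ge(C_{min}/A)\sqrt{\alpha\ln t/t}$ in all rounds. Also,

$$c_iI_i\le C_{min}(1+e_i)\le2C_{min}\sqrt{\alpha\ln t}.$$

It follows that $p_i\le A(2+e_i)$ in clean rounds and $p_i\le A(1+2\sqrt t)$ in all rounds.

Let $X$ be the sum of $\max\{p_i^t-3A,0\}$ over all wins in rounds $2,\dots,H$. A clean win contributes at most $Ae_i$, and it contributes nothing unless $e_i>1$. Therefore

$$\mathbb E[X]\le AN\sum_{1\le n<\alpha\ln H}\sqrt{\frac{\alpha\ln H}{n}}+\sum_{t\ge2}\frac{2N}{t^2}\cdot2AK\sqrt t\le2AN\alpha\ln H+8ANK .$$

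Replace $MC_{max}$ by $3AM+X$ in Eq. (7). Steps 4 and 5 then give the same bounds. ■

**Theorem 3:** No bound logarithmic in $B$ holds in general in either of the following cases.

- (a) The mechanism makes critical payments while the benchmark is charged only its bids.
- (b) The optimal set may change between rounds, even with a uniform gap.

*Proof:* Take deterministic rewards, all bids equal to $C_{min}=1$, $\gamma=0$ and $C_{max}=5$. Every round is then clean. The comparison in step 2 involves only one round, so in both cases the first $t$ rounds contain $O(\ln t)$ wins by currently non-optimal devices.

For (a), let $N=3$ and $K=2$, with unit scores and rewards $1,\frac12,\frac14$. Apart from the exceptional rounds, devices 1 and 2 win, with $I_1\ge1$ and $\lambda\le I_2=\frac12+o(1)$. Each such round costs at least $3-o(1)$. The mechanism thus plays at most $(1+o(1))B/3$ rounds, while the benchmark plays $\lfloor B/2\rfloor$. The regret is linear in $B$.

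For (b), let $N=2$ and $K=1$, with rewards $1,\frac12$. Let $S_2^t=1$, and let $S_1^t$ alternate between $1$ and $\frac18$. The benchmark alternates between the two devices, pays them $2$ and $4$, and earns $B/4+O(1)$.

Under the mechanism, $\beta_i^t=t/2+O(\ln t)$, so $e_i^t=(1+o(1))u_t$ with $u_t=\sqrt{2\alpha\ln t/t}$. Apart from the exceptional rounds, its payments alternate between

$$2\,\frac{1+e_1}{1+2e_2}=2-(2+o(1))u_t\quad\text{and}\quad4\,\frac{1+2e_2}{1+e_1}=4+(4+o(1))u_t .$$

Hence $T$ rounds cost $3T+\Theta(\sqrt{T\ln T})$ and earn $3T/4+O(\ln T)$. The regret is $\Theta(\sqrt{B\ln B})$. ■
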